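\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi
\def\E{\mathbf{E}}
\def\C{\mathcal C}
\def\D{\mathcal D}
\def\Z{\mathbb Z}
\def\st{\mathrm{St}}
\def\enc{\mathrm{StEnc}}
\def\dec{\mathrm{StDec}}
\def\eb{\bar\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}
\title{Block Stegosystems with Insecurity $o(1/n)$ Reduce to Least-Significant-Bit Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe the structure of statistically secure stegosystems that turn one $n$-bit covertext into one $n$-bit stegotext. Fix $\epsilon_n=o(1/n)$. Every such system, possibly using a key and making errors, can be converted into a keyless and error-free \emph{class system}: the covertexts are partitioned into classes, and the hidden message selects a member of the class. The conversion does not depend on the source. It adds $O(\log n)$ to the Kolmogorov complexity, but need not preserve running time. On every source for which the original system has insecurity at most $\epsilon_n$ in total variation, the new one has insecurity $o(1)$ and loses only $o(1)$ in speed. If the original system delivers $m$ bits with probability $1-o(1)$, then after a fixed permutation of $\{0,1\}^n$ one may simply overwrite the last $m-O(\log n)$ bits. As a consequence, we characterize the sources that have simple stegosystems of a given speed and negligible insecurity.

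The threshold $1/n$ is optimal for this conversion. There are sources on which a very simple system hides $\Theta(n/\log n)$ bits with insecurity $O(1/n)$, while class systems that reliably deliver a constant fraction of these bits with vanishing insecurity have exponential complexity. With insecurity $O((\log n)/n)$ the same happens at linear speed.
\end{abstract}
\end{frontmatter}

\section{Introduction}
In this work we ask what a secure stegosystem can look like when nothing is assumed about the source of covertexts. We show that, for systems that rewrite a block of $n$ bits with insecurity $o(1/n)$, one known method is as good as all the others. We also show that this stops being true at insecurity of order $1/n$.

The information-theoretic model of steganography is due to Cachin \cite{Cachin}. Ryabko and Ryabko \cite{RR09,RR11} constructed perfectly secure systems, with speed approaching the entropy, for memoryless and finite-memory sources with unknown statistics. They divide the covertexts into classes whose members are equiprobable, and Alice replaces her covertext by the member of its class whose number is the secret. We call such systems \emph{class systems}. Permutation coding \cite{BH} works on the same principle. The related idea of isolating a part of the covertext that is pure noise, and overwriting it, appears in \cite{AP,Sallee}.

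It is also proved in \cite{RR11} that for some sources of almost maximal entropy every perfect system of linear speed has exponential Kolmogorov complexity. So a simple stegosystem needs some property of the source, and having large, simply described classes of equiprobable covertexts is enough. Is this property also necessary? A general system has much more freedom than a class system. It may use a key, as the codes of \cite{WM} do. It may add noise, make decoding errors, or use a model of the source. Above all, its security may be only approximate.

Our main result, Theorem~\ref{th:main}, says that this freedom gives no asymptotic gain in speed, and no gain in Kolmogorov complexity beyond $O(\log n)$, when the insecurity is $o(1/n)$. From the description of a stegosystem alone we obtain one partition of the covertexts. Every source on which the system is that secure is close to a source whose covertexts are equiprobable within each class. Moreover, the classes are large enough to carry all but $O(\log n)$ of the bits that the system carried on that source. For messages of a fixed length this means that, in suitable coordinates, one may overwrite the least significant bits (Corollary~\ref{cor:lsb}). It also follows that, for negligible insecurity, an approximate form of the sufficient condition above is necessary and sufficient (Corollary~\ref{cor:char}).

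The hypothesis is a mild one for a system meant for repeated use. If Eve cannot distinguish $q$ independent stegotexts from covertexts with advantage $1/2$, then the insecurity of one use is $O(q^{-1/2})$, since she can count how often the best single test fires. So it is enough that $q/n^2\to\infty$. By Pinsker's inequality, it is also enough that the relative entropy in Cachin's definition of security is $o(n^{-2})$.

The idea of the proof is as follows. With a random message, the encoder is a Markov chain on covertexts. A source on which it is secure is almost invariant, so one step hardly decreases its relative entropy with respect to an invariant measure. It follows that the possible outputs for a given input fall into polynomially many sets of nearly equiprobable words. These sets do not depend on the source. They overlap, however, whereas Bob needs each word to determine its class. We remove the overlaps by two rounds of random selection, and use matrix concentration to show that one outcome is good for all sources at once.

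At insecurity $1/n$ another method appears (Theorem~\ref{th:limit}). A covertext may contain a stock of information about the source, and the size of this stock may vary from one covertext to another. Alice can then spend a little of it without being noticed. A class system cannot imitate her, since applying it twice has the same effect as applying it once. This resembles the embezzlement of entanglement of van Dam and Hayden \cite{vDH}.

For exact invariance, the structure of a family of distributions preserved by a channel is classical. It belongs to the theory of sufficient statistics \cite{HS}, and its quantum form is the Koashi--Imoto decomposition \cite{KI}. This structure is sensitive to errors \cite{ALT}. Salzmann, Bergh and Datta \cite{SBD} show that one approximate fixed point of a channel can be made exact by a small perturbation. They also show that already for two distributions there is no polynomial bound on the perturbation, if the channel must change little on every input. Theorem~\ref{th:fix} below gives a bound for all distributions at once when the change is measured on a random covertext. Kitaev \cite{Kitaev} obtains a structure theorem for almost idempotent channels; we make no such assumption. Within steganography, perfect systems for a known source have been characterized as couplings \cite{SdW}, which does not tell when a simple system exists. Systems that draw many covertexts in order to send one \cite{HLvA,DIRR} are outside our model.

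{\bf Contents.} Section~\ref{sec:not} contains the definitions. In Section~\ref{sec:main} we convert an arbitrary stegosystem into a class system. Section~\ref{sec:simple} gives the consequences for simple stegosystems, and Section~\ref{sec:fix} shows how to make the original system perfect for a nearby source. In Section~\ref{sec:limit} we prove that the threshold $1/n$ cannot be raised.

\section{Notation and definitions}\label{sec:not}
Covertexts are elements of $\Omega=\{0,1\}^n$, $n\ge2$; words over other finite alphabets are written in binary. A \emph{source} is any probability distribution $P$ on $\Omega$. For a function $G$ on a finite set we write $\|G\|=\frac12\sum_x|G(x)|$, so that $\|P-Q\|$ is the total variation distance. The Euclidean norm is $\|\cdot\|_2$. The logarithm $\log$ and the binary entropy $h$ are to base~2. Constants in $O(\cdot)$ are absolute.

We use the block model of \cite{RR11}, with a passive observer, extended to allow keys and errors.

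\begin{definition}[stegosystem]
A {\bf stegosystem} $\st$ consists of a finite set of keys $\mathcal K$, an encoder $\enc:\mathcal K\times\Omega\times\{0,1\}^N\to\Omega$ for some $N$, and a decoder $\dec:\mathcal K\times\Omega\to\{0,1\}^*$. The key $\kappa\in\mathcal K$ and the secret text $U\in\{0,1\}^N$ are uniform, the covertext $X$ has distribution $P$, and the three are independent. Alice sends $Y=\enc(\kappa,X,U)$.

The number $\tau$ of {\bf delivered bits} is the length of the longest common prefix of $U$ and $\dec(\kappa,Y)$. We put
$$
\rho_m(\st,P)=\Pr(\tau<m),\qquad L(\st,P)=\frac1n\E\tau,
$$
and call $L$ the {\bf speed} of transmission.
\end{definition}

Alice's private coins can be included in the key. The \emph{Kolmogorov complexity} $K(\st)$ is the length of a shortest program that prints the tables of $\st$; see \cite{LV}. As in \cite{RR11}, a sequence of stegosystems, or of other finite objects, is called \emph{simple} if its complexity is $2^{o(n)}$.

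\begin{definition}[insecurity]
Let $W(x,y)=\Pr(\enc(\kappa,x,U)=y)$, so that $Y$ has distribution $PW$. The {\bf insecurity} of $\st$ on $P$ is $\epsilon(\st,P)=\|P-PW\|$. The system is {\bf perfectly secure} on $P$ if this number is zero.
\end{definition}

We need one fact about decoding. If $B_x\subset\Omega$ and $|B_x|\le b$ for every $x$, then
\begin{equation}\label{eq:guess}
\Pr(\tau\ge m,\ Y\in B_X)\le b\,2^{-m}.
\end{equation}
Indeed, given $\kappa$ and $X$, this event confines the first $m$ bits of $U$ to at most $b$ values. In particular $\Pr(\tau\ge m)\le2^{n-m}$, and so
\begin{equation}\label{eq:speed}
nL(\st,P)\le1+\sum_{m=1}^n\big(1-\rho_m(\st,P)\big).
\end{equation}

For a partition $\C$ of $\Omega$, let $\C(x)$ be the class of $x$, and let $P^\C(x)$ be the average of $P$ over $\C(x)$. Averaging does not increase $\|\cdot\|$. Hence
\begin{equation}\label{eq:avg}
\|P-P^\C\|\le2\|P-G\|\quad\text{if $G$ is constant on each class of $\C$.}
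\end{equation}
A partition is \emph{dyadic} if the size of each class is a power of~2.

\begin{definition}[class system]
The {\bf class system} of a dyadic partition $\C$ replaces $x$ by the member of $\C(x)$ whose lexicographic rank is given by the first $\log|\C(x)|$ secret bits. The decoder outputs the rank of the received word in its class, as a string of that length.
\end{definition}

A class system has no key and makes no errors. It delivers $\log|\C(X)|$ bits, its insecurity on $P$ is $\|P-P^\C\|$, and it is perfectly secure on $P^\C$.

\section{From an arbitrary stegosystem to a class system}\label{sec:main}
We begin with a well-known special case, in which the classes can be seen directly.

\begin{proposition}\label{pr}
If a stegosystem is perfectly secure both on the uniform source and on $P$, then $P(x)=P(y)$ whenever $W(x,y)>0$.
\end{proposition}
\begin{proof}
The matrix $W$ is doubly stochastic, so
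$$
\sum_{x,y}W(x,y)\big(P(x)-P(y)\big)^2=2\sum_yP(y)\big(P(y)-PW(y)\big)=0.\qedhere
$$
\end{proof}

In this case one can use the connected components of the graph of $W$. With approximate security this fails. For example, regard $x$ as a residue modulo $2^n$, and let Alice add to it the number in $[0,2^m)$ that makes its last $m$ bits equal to the secret. The graph is connected, and only the uniform source is exactly preserved. Yet every source that varies slowly on the scale $2^m$ is almost preserved. Suitable classes are intervals of length $2^m$, and the system does not indicate where they should begin. So the classes have to be chosen, and the choice has to suit all sources.

\subsection{The general construction}

\begin{theorem}\label{th:main}
There is an integer constant $C$ with the following property. Let $\st$ be a stegosystem, let $\delta=2^{-d}$ with $d\in\{1,\dots,n\}$, and let $\lambda=C(d+\lceil\log n\rceil)$. Then there is a class system $\st'$ with $K(\st')\le K(\st)+O(\log n)$ such that, for every source $P$ and
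$$
\eta(P)=C\sqrt{\delta+\frac{n\,\epsilon(\st,P)}{\delta}},
$$
we have
\begin{itemize}
\item[(i)] $\epsilon(\st',P)\le\eta(P)$;
\item[(ii)] $\rho_{m-\lambda}(\st',P)\le\rho_m(\st,P)+\eta(P)$ for $m=1,\dots,n$;
\item[(iii)] $L(\st',P)\ge L(\st,P)-\eta(P)-(\lambda+1)/n$.
\end{itemize}
\end{theorem}

Given $\epsilon_n=o(1/n)$, take $\delta$ within a factor of 2 of $\max\{\sqrt{n\epsilon_n},1/n\}$. Then $\lambda=O(\log n)$, and $\eta(P)=o(1)$ uniformly over all sources with $\epsilon(\st,P)\le\epsilon_n$.

The proof uses two lemmas. For the first, we perturb the encoder slightly so that it has a positive invariant measure; a similar device is used in \cite{SBD}. Let
$$
\beta=2^{-3n},\qquad V(x,y)=(1-\beta)W(x,y)+\beta2^{-n}.
$$
Let $\pi$ be the distribution with $\pi V=\pi$, and let $\gamma(x,y)=\pi(x)V(x,y)$. Both marginals of $\gamma$ equal $\pi$, and all values of $V$ and $\pi$ are at least $2^{-4n}$. These objects do not depend on the source. For a source $P$ put
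$$
Q=PV,\qquad r=P/\pi,\qquad s=Q/\pi,\qquad\eb=\epsilon(\st,P)+\beta,
$$
so that $\|P-Q\|\le\eb$. Define two distributions on pairs:
$$
F(x,y)=\gamma(x,y)r(x),\qquad R(x,y)=\gamma(x,y)s(y).
$$
The first is within $\beta$ of the distribution of $(X,Y)$. Under the second, $y$ has distribution $Q$, and the conditional distribution of $x$ is $\gamma(x,y)/\pi(y)$, whatever the source is.

\begin{lemma}\label{lem:ent}
We have $\sum_{x,y}(\sqrt F-\sqrt R)^2\le7n\eb$ and $\|F-R\|\le2\sqrt{n\eb}$.
\end{lemma}
\begin{proof}
In this proof entropy and relative entropy are measured in nats. We have
$$
D(F\|R)=\sum_xP\ln r-\sum_yQ\ln s=H(Q)-H(P)+\sum_x(P-Q)\ln\frac1\pi .
$$
Let $t=\|P-Q\|$. The last sum is at most $4nt\ln2$. Fano's inequality, applied to a maximal coupling of $P$ and $Q$, gives $H(Q)-H(P)\le nt\ln2+t(1+\ln(1/t))$. The last term increases on $[0,1]$. Since $t\le\eb$ and $\eb\ge\beta$, it is at most $\eb(1+3n\ln2)$. Thus $D(F\|R)\le\eb(8n\ln2+1)\le7n\eb$. It remains to use the standard inequalities $\sum(\sqrt F-\sqrt R)^2\le D(F\|R)$ and $2\|F-R\|^2\le D(F\|R)$.
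\end{proof}

The second lemma turns overlapping sets into a partition. Its conclusion is of the kind studied in spectral graph coarsening \cite{Loukas}, and its first step is sampling as in spectral sparsification \cite{SS}.

We use the matrix Chernoff bound \cite[Theorem~1.1]{Tropp}. Let $Z_j$ be independent positive semidefinite $p\times p$ matrices of norm at most $b$, and let $\mu$ be the norm of $\sum\E Z_j$. Then, for $a\ge\mu$, the norm of $\sum Z_j$ is at least $a$ with probability at most $p(e\mu/a)^{a/b}$. Consequently, for every $t>0$,
\begin{equation}\label{eq:chern}
\sum Z_j\preceq6\sum\E Z_j+bt\,\mathrm{Id}\quad\text{with probability at least }1-p2^{-t},
\end{equation}
where $\preceq$ is the order of quadratic forms. To see this, put $M=\sum\E Z_j+(bt/6)\mathrm{Id}$ and apply the bound with $a=6$ to the matrices $M^{-1/2}Z_jM^{-1/2}$. Their norms are at most $6/t$, and for them $\mu\le1$.

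A \emph{fractional packing} is a finite family of nonempty sets $E_a\subset\Omega$ with weights $c_a\ge0$ such that $\sum_{a:\,y\in E_a}c_a\le1$ for every $y$. The \emph{energy} of $f:\Omega\to\mathbb R$ is
$$
\mathcal E(f)=\sum_ac_a\min_{g\in\mathbb R}\sum_{y\in E_a}(f(y)-g)^2.
$$
Let $\nu(y)$ be the largest integer $k\ge1$ such that the sets of size at least $k$ containing $y$ have total weight at least $\delta$. If there is no such $k$, let $\nu(y)=0$.

\begin{lemma}\label{lem:round}
For every fractional packing and every $\delta\in[2^{-n},1/2]$ there are a dyadic partition $\C$ and a number $k_1=O(n^2/\delta^4)$ such that, for every distribution $Q$ and $\alpha=\delta+\mathcal E(\sqrt Q)/\delta$,
$$
\|Q-Q^\C\|=O(\sqrt\alpha),\qquad Q\{y:|\C(y)|<\nu(y)/k_1\}=O(\sqrt\alpha).
$$
\end{lemma}
\begin{proof}
\emph{Selecting sets.} Let $q=\lceil8(n+3)/\delta^2\rceil$. Make $q$ copies of each $E_a$, and keep each copy independently with probability $c_a$. Denote the kept copies by $E_i$, $i\in I$, and put
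$$
I_y=\{i\in I:\ y\in E_i,\ |E_i|\ge\nu(y)\}.
$$
We claim that, with positive probability, the following three statements hold:
\begin{gather}
\sum_{i\in I}\min_g\sum_{y\in E_i}(f(y)-g)^2\le6q\,\mathcal E(f)+(n+3)\|f\|_2^2\quad\text{for all }f,\label{eq:s1}\\
\sum_{i\in I}\sum_{y\in E_i}f(y)^2\le7q\|f\|_2^2\quad\text{for all }f,\label{eq:s2}\\
|I_y|\ge\delta q/2\quad\text{whenever }\nu(y)\ge1.\label{eq:s3}
\end{gather}
In \eqref{eq:s1} and \eqref{eq:s2}, each set contributes the quadratic form of an orthogonal projection. So by \eqref{eq:chern} with $b=1$ and $t=n+3$, each of the two fails with probability at most $1/8$; for \eqref{eq:s2} we also use the packing condition. If $\nu(y)\ge1$, then $|I_y|$ is a sum of independent indicators with mean at least $\delta q$. By the scalar Chernoff bound, \eqref{eq:s3} fails with probability at most $2^ne^{-\delta q/8}<1/8$. Fix a selection for which all three hold. By \eqref{eq:s2} with $f=1$ we have $|I|\le7q2^n$.

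\emph{Assigning points to sets.} Put
$$
t'=1+\log(7q2^n)=O(n),\qquad k_0=7qt'/\delta=O(n^2/\delta^3),
$$
and let $\Omega'=\{y:\nu(y)\ge k_0\}$. For each $y\in\Omega'$ choose $i(y)\in I_y$ uniformly and independently. Give $\mathbb R^I$ the Euclidean norm $\|g\|_*^2=\sum_i|E_i|g_i^2$. Let $\bar g_y$ and $v_y(g)$ be the mean and the variance of $g_i$ for a uniform $i\in I_y$.

The random quadratic forms $(g_{i(y)}-\bar g_y)^2$ are independent and have expectations $v_y(g)$. Each is bounded by $\sum_{i\in I_y}g_i^2\le\|g\|_*^2/k_0$. By \eqref{eq:chern} we can therefore fix the choices so that
\begin{equation}\label{eq:s4}
\sum_{y\in\Omega'}(g_{i(y)}-\bar g_y)^2\le6\sum_{y\in\Omega'}v_y(g)+\frac{t'}{k_0}\|g\|_*^2\quad\text{for all }g\in\mathbb R^I.
\end{equation}
Let $\C_0$ be the partition that groups the points of $\Omega'$ by the value of $i(y)$ and leaves all other points as singletons. Cut each class of $\C_0$ into parts according to the binary expansion of its size, as in \cite{RR11}. Call the result $\C$, and let $k_1=k_0/\delta$.

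\emph{Verification.} Take any $Q$; we may assume $\alpha\le1$. Let $f=\sqrt Q$, and let $g_i$ be the mean of $f$ on $E_i$. By \eqref{eq:s2}, $\|g\|_*^2\le7q$, so the last term of \eqref{eq:s4} is at most $\delta$. By \eqref{eq:s3} and \eqref{eq:s1},
\begin{align*}
\sum_{y\in\Omega'}\Big((f(y)-\bar g_y)^2+v_y(g)\Big)&=\sum_{y\in\Omega'}\frac1{|I_y|}\sum_{i\in I_y}(f(y)-g_i)^2\\
&\le\frac2{\delta q}\big(6q\,\mathcal E(f)+n+3\big)\le12\alpha.
\end{align*}
Let $\phi(y)=g_{i(y)}$ on $\Omega'$ and $\phi(y)=f(y)$ elsewhere. The last display and \eqref{eq:s4} give $\|f-\phi\|_2^2=O(\alpha)$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:phi}
\|Q-\phi^2\|\le\tfrac12\|f-\phi\|_2\,\|f+\phi\|_2=O(\sqrt\alpha).
\end{equation}
The function $\phi^2$ is constant on the classes of $\C_0$ and of $\C$. By \eqref{eq:avg}, both $\|Q-Q^{\C_0}\|$ and $\|Q-Q^\C\|$ are $O(\sqrt\alpha)$.

Suppose that $|\C_0(y)|<\nu(y)/k_0$. Then $y\in\Omega'$, and fewer than $|E_{i(y)}|/k_0$ points have chosen the index $i(y)$. The sum of $\phi^2$ over all such $y$ is thus at most $\|g\|_*^2/k_0\le\delta$. By \eqref{eq:phi}, these points have $Q$-probability $O(\sqrt\alpha)$.

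Finally, the points with $|\C(y)|<\delta|\C_0(y)|$ form less than a $2\delta$ fraction of each class of $\C_0$, because the sizes of its parts are distinct powers of~2. Their $Q$-probability is at most $2\delta+\|Q-Q^{\C_0}\|=O(\sqrt\alpha)$. All remaining points satisfy $|\C(y)|\ge\nu(y)/k_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For each $x$, group the words $y\in\Omega$ according to the pair of integers
$$
\Big\lfloor\frac1\delta\log\frac1{\pi(y)}\Big\rfloor,\qquad\Big\lfloor\log\frac1{V(x,y)}\Big\rfloor .
$$
There are at most $\Lambda=25n^2/\delta$ groups. Let $E(x,y)$ be the group containing $y$. Consider the family indexed by the pairs $(x,E)$, where $E$ is a group of $x$, with weights
$$
c_{x,E}=\min_{y\in E}\gamma(x,y)/\pi(y).
$$
Within a group, $V(x,\cdot)$ varies by a factor of at most 2, and $\pi$ by a factor of at most $2^\delta$. So
\begin{equation}\label{eq:weights}
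\frac{\gamma(x,y)}{4\pi(y)}\le c_{x,E(x,y)}\le\frac{\gamma(x,y)}{\pi(y)}.
\end{equation}
Summing the upper bound over $x$ shows that the family is a fractional packing. It does not depend on the source. Let $\C$ be the partition given by Lemma~\ref{lem:round}, and let $\st'$ be its class system.

Fix a source $P$, use the notation of Lemma~\ref{lem:ent}, and put $\alpha_0=\delta+n\epsilon(\st,P)/\delta$. Since $n\beta\le\delta^2$, we have $n\eb/\delta\le\alpha_0$, and $\|P-Q\|\le\sqrt{\eb}\le\sqrt{\alpha_0}$.

To bound the energy of $\sqrt Q=\sqrt{\pi s}$, compare it on the set $(x,E)$ with the constant $\sqrt{\pi_Er(x)}$, where $\pi_E=\min_{y\in E}\pi(y)$. On $E$ we have $1-\delta\le\sqrt{\pi_E/\pi(y)}\le1$. By \eqref{eq:weights} and Lemma~\ref{lem:ent},
\begin{align*}
\mathcal E(\sqrt Q)&\le\sum_{x,y}\gamma(x,y)\Big(\sqrt{s(y)}-\sqrt{r(x)\,\pi_{E(x,y)}/\pi(y)}\Big)^2\\
&\le2\sum_{x,y}(\sqrt R-\sqrt F)^2+2\delta^2\le14n\eb+2\delta^2.
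\end{align*}
Thus $\alpha=O(\alpha_0)$ in Lemma~\ref{lem:round}. Therefore
$$
\|P-P^\C\|\le2\|P-Q\|+\|Q-Q^\C\|=O(\sqrt{\alpha_0}),
$$
which is (i).

For (ii), put $k=\delta2^m/\Lambda$. For each $x$, the groups of size less than $k$ contain at most $\delta2^m$ words in total. By \eqref{eq:guess} and Lemma~\ref{lem:ent},
$$
R\{(x,y):|E(x,y)|<k\}\le\rho_m(\st,P)+\delta+\beta+2\sqrt{n\eb}.
$$
If $\nu(y)<k$, then the sets of size at least $k$ that contain $y$ have total weight less than $\delta$. By \eqref{eq:weights}, the conditional $R$-probability of $|E(x,y)|\ge k$ given this $y$ is then less than $4\delta$. Hence
$$
Q\{y:\nu(y)<k\}\le R\{|E(x,y)|<k\}+4\delta\le\rho_m(\st,P)+O(\sqrt{\alpha_0}).
$$
Applying Lemma~\ref{lem:round} and replacing $Q$ by $P$, we get
$$
P\{y:|\C(y)|<k/k_1\}\le\rho_m(\st,P)+O(\sqrt{\alpha_0}).
$$
Since $\log(k/k_1)\ge m-4\log n-6d-O(1)$, this gives (ii) for a sufficiently large~$C$. To obtain (iii), sum (ii) over $\lambda<m\le n$ and use \eqref{eq:speed}.

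It remains to bound the complexity. The matrix $W$ is rational, and each $\rho_m(\st,P)$ is linear in $P$ with rational coefficients. All these numbers can be computed from $\st$. So, for a given dyadic partition, the assertion that (i) and (ii) hold for all $P$ is a first-order sentence about the ordered field of reals. Such sentences are decidable \cite{Tarski}. Given $\st$ and $d$, a program can therefore find the first partition for which the assertion is true, and we have shown that there is one. Taking this partition for $\C$ gives $K(\st')\le K(\st)+O(\log n)$.
\end{proof}

\subsection{Sources that have simple stegosystems}\label{sec:simple}
For messages of a fixed length, the classes can be made equal in size.

\begin{corollary}\label{cor:lsb}
In the setting of Theorem~\ref{th:main}, let $\lambda<m\le n$. There is a permutation $\Phi$ of $\Omega$, with $K(\Phi)\le K(\st)+O(\log n)$, for which the following stegosystem has insecurity at most $\rho_m(\st,P)+3\eta(P)$ on every source $P$: apply $\Phi$, overwrite the last $m-\lambda$ bits with the secret, and apply $\Phi^{-1}$.
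\end{corollary}
\begin{proof}
Cut the classes of $\C$ of size at least $2^{m-\lambda}$ into blocks of exactly this size, in lexicographic order. The number of remaining words is divisible by $2^{m-\lambda}$; group them into such blocks too. Call the new partition $\D$. The remaining words have probability at most $\rho_m(\st,P)+\eta(P)$ under $P$, and hence under $P^\C$. On all other words $P^\C$ and $(P^\C)^\D$ agree. Therefore
$$
\|P-P^\D\|\le2\|P-P^\C\|+\|P^\C-(P^\C)^\D\|\le\rho_m(\st,P)+3\eta(P).
$$
Let $\Phi(x)$ be the number of the block of $x$, followed by the rank of $x$ in that block.
\end{proof}

Equivalently, the last $m-\lambda$ bits of $\Phi(X)$ are, up to this error, uniform and independent of the others. This makes precise the connection between steganography and the generation of random bits that was noted in \cite{RR11}. What a stegosystem requires is that fair bits can be split off from the covertext by an invertible map, independently of what is left.

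Call a sequence \emph{negligible} if it is $O(n^{-c})$ for every $c$.

\begin{corollary}\label{cor:char}
Let $\mathcal P_n$ be any sets of sources on $\{0,1\}^n$, and let $v>0$. The following are equivalent, all bounds being uniform over $P\in\mathcal P_n$.
\begin{itemize}
\item[(a)] There are simple stegosystems with negligible insecurity and speed at least $v-o(1)$.
\item[(b)] There are simple dyadic partitions $\C_n$ such that each $P\in\mathcal P_n$ is at a negligible distance from a source that is constant on each class, and $\E_P\log|\C_n(X)|\ge(v-o(1))n$.
\end{itemize}
The same holds with ``simple'' replaced by ``of polynomial complexity'' or by ``of complexity $O(\log n)$''.
\end{corollary}
\begin{proof}
Assume (a), with insecurity at most $\epsilon_n$. Apply Theorem~\ref{th:main} with $\delta$ within a factor of 2 of $\max\{\sqrt{\epsilon_n},2^{-\sqrt n}\}$. Then $\eta$ is negligible and $\lambda=O(\sqrt n)$, which gives (b). Conversely, if (b) holds, then by \eqref{eq:avg} the class systems of $\C_n$ satisfy (a).
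\end{proof}

As an illustration, let $P$ be uniform on a set $S$ of size $2^{n-1}$, as in the negative result of \cite{RR11}. Suppose that $\epsilon(\st,P)=o(1/n)$, and that $\rho_m(\st,P)=o(1)$ for some $m\le n$ with $m/\log n\to\infty$. Let $p_B$ be the density of $S$ in a block $B$ of $\D$. Corollary~\ref{cor:lsb} gives
$$
2^{1-n}\sum_B|B|\,p_B(1-p_B)=\|P-P^\D\|=o(1).
$$
So $S$ differs in $o(2^n)$ words from a union of blocks. Given $\D$, this union and the difference can be described in $o(2^n)$ bits. Thus $K(\st)\ge K(S)-o(2^n)$: if $S$ is incompressible, the system contains essentially its whole description.

\subsection{Correcting the original stegosystem}\label{sec:fix}
Theorem~\ref{th:main} replaces the given system by another one. When the insecurity is $o(n^{-3})$, we can also keep the system and change its output only rarely. The argument is a variational form of the decomposition of a graph into expanders, cf.\ \cite{KVV}.

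\begin{theorem}\label{th:fix}
For every stegosystem $\st$ and every $\delta\in(0,1)$ there is a stegosystem $\st^*$, with the same decoder and additional private coins, that has the following property. For every source $P$, with $\eb=\epsilon(\st,P)+2^{-3n}$,
\begin{itemize}
\item[(i)] $\st^*$ is perfectly secure on a source $P^*$ with $\|P-P^*\|\le3n\sqrt{n\eb}/\delta$;
\item[(ii)] on the same covertext drawn from $P$, the same key and the same secret, the outputs of $\st$ and $\st^*$ differ with probability at most $4\delta+7\sqrt{n\eb}$.
\end{itemize}
\end{theorem}
\begin{proof}
We keep the notation of Lemma~\ref{lem:ent}. For a partition $\C$, let $\mathrm{cut}(\C)$ be the set of pairs lying in different classes. Choose $\C$, among all partitions, to minimize
$$
\gamma(\mathrm{cut}(\C))-\frac\delta n\sum_x\pi(x)\log\frac1{\pi(\C(x))}.
$$
For $S\subset\Omega$, let $\partial S$ be the set of pairs with exactly one member in $S$. We compare $\C$ with two other partitions.

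First, split each class $B$ into $B\cap S$ and $B\setminus S$. With $p_B=\pi(S\,|\,B)$, minimality gives
\begin{equation}\label{eq:v1}
\sum_B2\pi(B)p_B(1-p_B)\le\sum_B\pi(B)h(p_B)\le\frac n\delta\gamma(\partial S).
\end{equation}
The left side is the $L^1(\pi)$ distance between the indicator of $S$ and its conditional expectation given $\C$.

Second, remove $S$ from all classes and make it a single class. The entropy term decreases by at most $4n\pi(S)$, since $\pi\ge2^{-4n}$ and the classes of the points outside $S$ do not grow. The weight of the cut changes by $\gamma(\partial S)$ minus the weight of the pairs of $\mathrm{cut}(\C)$ that meet $S$. So
\begin{equation}\label{eq:v2}
\gamma\big(\mathrm{cut}(\C)\cap(S\times\Omega)\big)\le\gamma(\partial S)+4\delta\pi(S).
\end{equation}

Now take $S=\{x:r(x)>t\}$ and integrate over $t>0$. The integral of $\gamma(\partial S)$ is
$$
\sum_{x,y}\gamma(x,y)|r(x)-r(y)|\le2\|F-R\|+2\|P-Q\|\le6\sqrt{n\eb}.
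$$
Put $P^*=\sum_BP(B)\,\pi(\cdot\,|\,B)$. Then \eqref{eq:v1} and the triangle inequality give the bound in (i), and \eqref{eq:v2} gives $F(\mathrm{cut}(\C))\le6\sqrt{n\eb}+4\delta$.

The new encoder runs the old one and, with probability $\beta$, replaces the result by a uniform word. If the result is now outside the class $B$ of the covertext, it outputs instead a word $y\in B$ chosen with probability proportional to $\sum_{x\notin B}\gamma(x,y)$. All these probabilities are rational, so a finite set of coin values suffices. Since the marginals of $\gamma$ are equal, the weight leaving $B$ equals the weight entering it. Hence the new encoder preserves each $\pi(\cdot\,|\,B)$, and so it preserves $P^*$. The two outputs differ with probability at most $\beta+F(\mathrm{cut}(\C))$, which gives (ii).
\end{proof}

\section{Limitations of class systems}\label{sec:limit}
We now show that the factor $n$ in front of the insecurity in Theorem~\ref{th:main} is necessary. This is so even for a single known source, and even if one accepts the loss of a constant fraction of the message and any subexponential complexity.

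\begin{theorem}\label{th:limit}
Consider either of the following choices of parameters:
\begin{itemize}
\item[(A)] $m=\lfloor n/(4\lceil\log n\rceil)\rfloor$ and $\epsilon_n=O(1/n)$;
\item[(B)] $m=\lfloor n/2\rfloor-1$ and $\epsilon_n=O((\log n)/n)$.
\end{itemize}
There are sources $P_n$ on $\{0,1\}^n$ such that for every $v\in(0,1)$ there is $c>0$ for which the following hold for all large $n$.
\begin{itemize}
\item[(i)] A keyless polynomial-time stegosystem of complexity $O(\log n)$ delivers $m$ bits on $P_n$ with probability 1, with insecurity at most $\epsilon_n$.
\item[(ii)] Every class system of complexity at most $2^{n/5}$ that delivers at least $vm$ bits on $P_n$ with probability at least $v$ has insecurity at least $c$.
\item[(iii)] Every stegosystem of complexity at most $2^{n/6}$ that delivers at least $vm$ bits on $P_n$ with probability at least $v$ has insecurity at least $c/n$.
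\end{itemize}
\end{theorem}
\begin{proof}
Informally, a covertext will contain a counter $t$ that is uniform on an interval of length $T$. The encoder will turn a sample for one value of the counter into an exact sample for a neighbouring value. Only the ends of the interval are affected, so the insecurity is $1/T$. The rest of the covertext depends on a large random table, which a simple system cannot know.

Statement (iii) follows from (ii) for $v/2$. Indeed, apply Theorem~\ref{th:main} with a small constant $\delta$ to a system of insecurity at most $\delta^2/n$. Then $\eta\le C\sqrt{2\delta}$ is as small as we like, and $\lambda=o(m)$, so the resulting class system contradicts (ii).

\emph{A sufficient condition for (ii).} In both constructions a covertext begins with a uniform address $a\in\{0,1\}^{\lfloor n/4\rfloor}$. Given $a$, its distribution depends only on the entry $\theta_a$ of a table $\theta$ with independent random entries. Unused positions are filled with zeros. Call this source $P_\theta$, and let $\bar P=\E_\theta P_\theta$. For $\bar P(x)>0$ put
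$$
\Gamma(x,y)=\E_\theta|P_\theta(x)-P_\theta(y)|\,/\,\bar P(x).
$$
Note that $\Gamma(x,y)=1$ if $\bar P(y)=0$, and that $\Gamma(x,y)\ge1/2$ if $\bar P(x)$ and $\bar P(y)$ differ by a factor of at least~2. We will check the following property.
\begin{itemize}
\item[$(*)$] For every $v\in(0,1)$ there is $\sigma>0$ such that, for large $n$ and every $x$ with $\bar P(x)>0$, at most $2^{vm-1}$ words $y$ satisfy $\Gamma(x,y)<\sigma$.
\end{itemize}
Suppose that $(*)$ holds. For any source $P$ and partition $\C$, the triangle inequality gives
$$
\sum_x\frac1{|\C(x)|}\sum_{y\in\C(x)}|P(x)-P(y)|\le4\|P-P^\C\|.
$$
Taking $P=P_\theta$ and averaging over $\theta$, we obtain
\begin{equation}\label{eq:low}
\E_\theta\|P_\theta-P_\theta^\C\|\ge\frac\sigma8\,\bar P\{x:|\C(x)|\ge2^{vm}\}.
\end{equation}

Let $J=2^{\lfloor n/4\rfloor}$. Changing one of the $J$ entries of $\theta$ changes $\|P_\theta-P_\theta^\C\|$ by at most $2/J$. The same is true of each of the numbers $P_\theta\{x:|\C(x)|\ge2^j\}$, $1\le j\le n$. By the bounded differences inequality \cite{McD}, each of these quantities deviates from its mean by more than $1/n$ with probability at most $2\exp(-J/(2n^2))$. There are at most $2^{2^{n/5}+1}$ class systems of complexity at most $2^{n/5}$. So, for large $n$, there is a table $\theta$ for which no such deviation occurs for any of them. Let $P_n=P_\theta$; this choice does not depend on $v$. By \eqref{eq:low}, the insecurity in (ii) is at least $\sigma(v-1/n)/8-1/n$.

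It remains to construct sources that satisfy (i) and $(*)$. We start with the easier case.

\emph{Case (B).} Let $k=m+1$ and $T=\lfloor n/(8\log n)\rfloor$. Each $\theta_a$ is a sequence of $T+1$ independent uniform pairs $(i,b)\in\{1,\dots,k\}\times\{0,1\}$. A covertext consists of the address $a$, a uniform $t\in\{1,\dots,T\}$, the list of the first $t$ pairs of $\theta_a$, and a word $z\in\{0,1\}^k$. The word $z$ is uniform subject to $z_i=b$, where $(i,b)$ is pair number $t+1$ of $\theta_a$. All this fits into $n$ bits for large $n$.

Alice deletes the last pair $(i,b)$ from the list and decreases $t$ by one. She replaces $z$ by the unique $z'$ such that $z'_i=b$ and $z'_j\oplus z'_{j+1}=U_j$ for $1\le j\le m$. Bob reads these differences. The output is distributed as $P_\theta$, except that its counter is uniform on $\{0,\dots,T-1\}$. So the insecurity is $1/T$ for every $\theta$, which proves (i).

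The function $P_\theta$ has only one nonzero value, the same for all $\theta$. If $A_x$ is the event $P_\theta(x)>0$, then
$$
\Gamma(x,y)=\Pr(A_x\triangle A_y)/\Pr(A_x),\qquad\Pr(A_x)=(2k)^{-t}/2.
$$
Let $x,y$ be in the support of $\bar P$. If their counters differ, the probabilities of $A_x$ and $A_y$ differ by a factor of at least~2. If their addresses differ, these events are independent. If counters and addresses agree but the lists differ, the events are disjoint. In all three cases $\Gamma(x,y)\ge1/2$. Otherwise $x$ and $y$ differ only in $z$, in $w$ positions say, and $\Gamma(x,y)=2w/k$. So for $\sigma\le1/2$ at most $2^{kh(\sigma/2)}$ words $y$ satisfy $\Gamma(x,y)<\sigma$. This proves~$(*)$.

\emph{Case (A).} Here the covertext is a noisy picture whose level of noise varies, and Alice adds a little more noise. Let $b=\lceil\log n\rceil$, $T=bm$ and $\ell(t)=\lfloor t/m\rfloor$. Each $\theta_a$ is uniform on $\{0,\dots,2^{2b}-1\}^m$. Define vectors $Z_t$ of $m$ residues modulo $2^{2b-\ell(t)}$ by $Z_0=\theta_a$ and
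$$
Z_{t}=\begin{cases}Z_{t-1}+\xi_t&\text{if }\ell(t)=\ell(t-1),\\ \lfloor Z_{t-1}/2\rfloor+\xi_t&\text{otherwise,}\end{cases}
$$
where the $\xi_t$ are independent and uniform on $\{0,1\}^m$. A covertext is $(a,t,Z_t)$, with $t$ uniform on $\{0,\dots,T-1\}$. It fits into $n$ bits, since $2bm\le n/2$.

Alice increases $t$ by one and performs one step of the recursion. She chooses $\xi_{t+1}$ so that the parities of the coordinates of $Z_{t+1}$ are her $m$ secret bits. This $\xi_{t+1}$ is uniform and independent of the covertext. Hence the insecurity is $1/T=O(1/n)$, which proves (i).

To check $(*)$, let $x=(a,t,z)$ and $y=(a',t',z')$ be in the support of $\bar P$. Put $\ell=\ell(t)$ and $M=2^{2b-\ell}\ge2n$. Write $\theta_a=2^\ell\theta'+\theta''$, where $\theta''$ is the vector of remainders. Then $\theta'$ is uniform modulo $M$ and independent of $\theta''$. By induction on $t$,
$$
Z_t=\theta'+N_t\pmod M,\qquad N_t=\Big\lfloor2^{-\ell}\Big(\theta''+\sum_{j=1}^t2^{\ell(j)}\xi_j\Big)\Big\rfloor .
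$$
Given $\theta''$, the coordinates of $N_t$ are independent and lie in $[0,2m]$. Their variances are at most $m/3$ before rounding, and so at most $m$ after it.

In particular, $\bar P(x)=1/(JTM^m)$. If $\ell(t')\ne\ell$, then $\bar P(x)$ and $\bar P(y)$ differ by a factor of at least~2, so $\Gamma(x,y)\ge1/2$. If $\ell(t')=\ell$ and $a'\ne a$, then $P_\theta(y)$ is independent of $P_\theta(x)$ and vanishes with probability at least $1-(2m+1)/M\ge1/2$. Again $\Gamma(x,y)\ge1/2$.

Now let $\ell(t')=\ell$ and $a'=a$. Let $\Delta\in\Z^m$ represent $z'-z$, with $|\Delta_i|\le M/2$. Averaging over $\theta'$ shows that $\Gamma(x,y)$ is the mean, over $\theta''$, of the $L^1$ distance between the distributions of $N_t$ and $N_{t'}-\Delta$ modulo $M$. Since $2m+M/2<M$, reduction modulo $M$ is injective on the union of their supports. So we may compare them in $\Z^m$.

Fix $\theta''$, and let $p_i$ and $p_i'$ be the distributions of the $i$th coordinates of these two vectors. Their means differ by $w_i=(t'-t)/2-\Delta_i$. Let $o_i$ be the midpoint of the two means, and let $B_i=\sum_j\sqrt{p_i(j)p_i'(j)}$. By the Cauchy--Schwarz inequality,
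\begin{align*}
w_i^2&\le\sum_j\Big(\sqrt{p_i(j)}-\sqrt{p_i'(j)}\Big)^2\ \sum_j(j-o_i)^2\Big(\sqrt{p_i(j)}+\sqrt{p_i'(j)}\Big)^2\\
&\le2(1-B_i)(4m+w_i^2).
\end{align*}
Put $\omega=\|w\|_2^2/(8m+2\|w\|_2^2)\le1/2$. Then $\prod_iB_i\le e^{-\omega}$. The $L^1$ distance between the two product distributions is at least $2(1-\prod_iB_i)$. Hence $\Gamma(x,y)\ge2(1-e^{-\omega})\ge\omega$.

If $\Gamma(x,y)<\sigma\le1/64$, it follows that $\|w\|_2^2<16\sigma m\le m/4$. This excludes odd $t'-t$. So $w$ is an integer vector with $\sum_i|w_i|\le u$, where $u=\lfloor16\sigma m\rfloor$. Given $x$, the word $y$ is determined by $t'$ and $w$. The number of such words is therefore at most
$$
T\binom{2m+u}{u}\le T\,2^{3m\,h(6\sigma)}.
$$
Since $T=2^{o(m)}$, this proves $(*)$.
\end{proof}

Case (A) shows that $o(1/n)$ cannot be replaced by $O(1/n)$ in the conversion that loses $O(\log n)$ bits. If one only wants to preserve the speed up to $o(1)$, then by Theorem~\ref{th:main} and case (B) the threshold lies between the orders $1/n$ and $(\log n)/n$; we have not determined it more precisely. We also do not know under what conditions a polynomial-time stegosystem can be converted into a polynomial-time class system.

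\end{document}
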